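# A dual characterization of locally private risk minimization for arbitrary losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a given loss can be minimized under local differential privacy (LDP) when the server does not interact with the users. Sharp answers are known for binary classification and some other special losses. We give one for every loss, convex or not. If there are $N$ actions, the minimax excess risk is, within a factor $O(\log N)$, the value of a penalized sandwich approximation problem in a reproducing kernel Hilbert space. This value can be found by semidefinite programming, and the solution yields a protocol with one bit per user. The factor $\log N$ is unavoidable for this quantity, up to $\log\log N$. We also prove two further results.

- **Two rounds and restricted models.** For $r\in\{1,2\}$, protocols with $r$ rounds and $n$ users are equivalent, up to logarithms, to $r$ Hilbert-valued mean queries answered within $1/(\varepsilon\sqrt n)$ in norm. The equivalence is free of the dimension of the queries. For one round it also covers improper realizable PAC learning.
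- **Rates for $\ell_p$ regression.** In fixed dimension $d$, for $p>2$ not an even integer, the non-interactive rate is $(n\varepsilon^2)^{-\min\{1/2,\,p/(d-1)\}}$ up to logarithms. With a ridge penalty it is $(n\varepsilon^2)^{-\min\{1,\,2(p-1)/(d-1)\}}$.

## 1 Introduction

This paper concerns the risk minimization problem

$$
\min_{a\in\mathcal A}\ \mathbb E_{z\sim P}\,\ell(a,z), \tag{1}
$$

where the loss $\ell:\mathcal A\times Z\to\mathbb R$ is known and the distribution $P$ is not. Each of $n$ users holds an independent draw from $P$ and reveals it only through an $\varepsilon$-differentially private message. A protocol is *non-interactive* if all requests are sent before any reply is read. Network latency makes this the preferred model in practice.

The price of giving up interaction depends strongly on the loss. Least squares remains tractable [20], while some smooth convex linear models need exponentially many users [4]. The question of which problems can be solved non-interactively goes back to Kasiviswanathan et al. [14]. It was raised for convex losses by Smith, Thakurta and Upadhyay [20].

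For binary classification, Edmonds, Nikolov and Pitassi [8] showed that it is nearly optimal to estimate the risk of every classifier. This fails for general losses. For $\ell(a,z)=(a-z)^2$ on an interval, risks are estimated at rate $n^{-1/2}$, but excess risk $n^{-1}$ is attainable. A general characterization must therefore account for curvature, even when the action set has no geometry. To our knowledge, no characterization sharp enough to determine rates was known for arbitrary losses.

### 1.1 Our contributions

In Section 3 we attach a modulus $\omega(\delta)$ to each loss. Theorem 3 identifies it with an approximation problem. For each pair of actions $a,b$, one seeks a randomized compromise $q$ and a function $h$ of small kernel norm that lies approximately between $\ell_q-\ell_a$ and $\ell_b-\ell_q$. Curvature appears as the room between these two functions. Theorem 4 shows that the non-interactive minimax excess risk satisfies

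$$
c\,\omega\!\Big(\frac1{\varepsilon\sqrt n}\Big)\ \le\ \mathfrak R(n,\varepsilon)\ \le\ C\log N\cdot\omega\!\Big(\frac1{\varepsilon\sqrt n}\Big),\qquad N=|\mathcal A| .
$$

The constants are absolute. They do not depend on the data universe or on the range of the loss.

We then go further in two directions.

- Section 4 replaces private protocols by a game with adversarial errors (Theorem 7). This characterizes two-round risk minimization for every loss (Corollary 9). For three or more rounds we prove only the lower bound.
- Section 5 evaluates $\omega$ for $\ell_p$ regression, with and without a ridge penalty (Theorem 10). In the penalized case, minimizing the risk is polynomially easier than estimating it uniformly.

### 1.2 Related work

**Non-interactive learning.** The equivalence between LDP and statistical queries [14] preserves rounds but loses polynomial factors, so it does not determine rates. Protocols for classes of convex losses appear in [20, 21], and lower bounds in [4, 5]. The forms of interaction are compared in [12].

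**Factorization norms.** The closest results are those of Edmonds, Nikolov and Ullman [9] on linear queries, and of [8] on agnostic binary classification. Both use the approximate $\gamma_2$ norm. For classification, our sandwich collapses to a quantity of that kind (Section 3.4). The estimation step of our protocol is a factorization mechanism, as in [9].

**Moduli and duality.** Describing a statistical problem by a deterministic modulus is classical for linear functionals [6, 17]. Rohde and Steinberger [18] did this for real-valued functionals under LDP. Chen, Long and Wu [3] express the modulus of a Banach ball as a penalized approximation problem in dual spaces. The proof of Theorem 3 uses this dualization for each pair of actions. Fitting finitely many linear tests in the maximum norm is the polyhedral method of [13].

**Unlimited interaction.** Chen and Rakhlin [2] analyze interactive LDP through decision-estimation coefficients, with no limit on the number of rounds. Conditioning on the optimal action, so as to pay only for its entropy, comes from Russo and Van Roy [19]; see also [10]. We use this device in Section 4, where the conditioning variable must also be allowed to depend on later messages.

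### 1.3 Organization

Section 2 fixes the model. Section 3 proves the duality and the one-round characterization. Section 4 treats two rounds and restricted models, and Section 5 treats $\ell_p$ regression. The remaining proofs are in the appendices.

## 2 Preliminaries

**Notation.** Except in Section 5, $Z$ and $\mathcal A$ are finite. By repeating actions we may assume $N=|\mathcal A|\ge16$. We take $\varepsilon\in(0,1]$ and put

$$\delta_n=\frac1{\varepsilon\sqrt n}.$$

The letters $c,C$ denote positive absolute constants that may change between lines, and $\Delta(S)$ is the set of distributions on $S$. We write $\ell_a=\ell(a,\cdot)\in\mathbb R^Z$, and $\ell_q=\sum_aq_a\ell_a$ for $q\in\Delta(\mathcal A)$. The optimal risk and the excess risk are

$$
R(P)=\min_a\langle\ell_a,P\rangle,\qquad \mathcal E_P(q)=\langle\ell_q,P\rangle-R(P).
$$

Thus $R$ is concave, and $\mathcal E_P(q)$ is nonnegative and convex in $P$.

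**Protocols.** An $r$-round protocol starts from public randomness $H_0$. In round $j$, user $i$ sends a message $y_{ij}\sim Q_{ij}(\cdot\mid z_i,H_{j-1})$ from a countable set. The history $H_j$ consists of $H_{j-1}$ and these messages. The output $\hat a\in\mathcal A$ is a function of $H_r$. The protocol is $\varepsilon$-LDP if, for all $i,j$ and all histories, the product

$$\prod_{l\le j}Q_{il}(y_{il}\mid z,H_{l-1})$$

changes by at most a factor $e^\varepsilon$ when $z$ changes. A user may speak in several rounds. We define

$$
\mathfrak R(n,\varepsilon)=\inf\ \sup_{P\in\Delta(Z)}\mathbb E\,\mathcal E_P(\hat a),
$$

where the infimum is over one-round $\varepsilon$-LDP protocols with $n$ users.

**Kernels.** A *kernel* is a positive semidefinite matrix $K\in\mathbb R^{Z\times Z}$ with diagonal entries at most one. Equivalently, it is the Gram matrix of a feature map into the unit ball of a Hilbert space. Averages of kernels are kernels. Put

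$$
\|v\|_K=(v^\top Kv)^{1/2},\qquad \|h\|_{\mathcal H_K}=\sup\{\langle h,v\rangle:\|v\|_K\le1\}.
$$

Then $\|P-Q\|_K$ is the distance between the feature means of $P$ and $Q$. The second norm is the reproducing kernel Hilbert space (RKHS) norm, and it is at most one exactly when $hh^\top\preceq K$.

**A one-bit randomizer.** We use a Gaussian form of the halfspace mechanism of [7].

**Lemma 1.** *For each kernel $K$ there are unit vectors $\phi(z)$ with the following properties. Let $g$ be a standard Gaussian vector and $s(z)=\operatorname{sign}\langle g,\phi(z)\rangle$.*

1. *If $\|h\|_{\mathcal H_K}\le1$, then $h(z)=\sqrt{\pi/2}\;\mathbb E[s(z)\langle g,u\rangle]$ for some $u$ with $|u|\le1$.*
2. *For every $v\in\mathbb R^Z$, we have $\mathbb E\langle s,v\rangle^2\ge\frac2\pi\|v\|_K^2$.*

*Proof.* Raise the diagonal of $K$ to one, and let $\phi(z)$ be Gram vectors of the resulting matrix $K'$. Since $hh^\top\preceq K\preceq K'$, we can write $h(z)=\langle u,\phi(z)\rangle$ with $|u|\le1$. Part 1 follows from $\mathbb E[s(z)g]=\sqrt{2/\pi}\,\phi(z)$. Cauchy–Schwarz then gives $\langle h,v\rangle^2\le\frac\pi2\mathbb E\langle s,v\rangle^2$. Maximizing over $h$ gives part 2. ∎

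In the *$K$-randomizer*, a fresh $g$ is drawn publicly. The user sends $y\in\{\pm1\}$ with conditional mean $\kappa s(z)$, where $\kappa=\tanh(\varepsilon/2)\ge\varepsilon/3$. This is $\varepsilon$-LDP because $(1+\kappa)/(1-\kappa)=e^\varepsilon$.

## 3 Minimax risk and sandwich approximation

Two distributions conflict if no action is good for both. As in [1], we measure the conflict by

$$
J(P,Q)=\frac12\min_a\big[\mathcal E_P(a)+\mathcal E_Q(a)\big]=R\Big(\frac{P+Q}2\Big)-\frac{R(P)+R(Q)}2 .
$$

**Definition 2.** For $\delta>0$, let

$$
\omega_K(\delta)=\max\{J(P,Q):\|P-Q\|_K\le\delta\},\qquad \omega(\delta)=\inf_K\omega_K(\delta).
$$

The modulus grows at most quadratically:

$$
\omega(t\delta)\le t^2\omega(\delta)\qquad(t=1,2,\dots). \tag{2}
$$

To see this, fix $K$ and divide $[P,Q]$ into $2t$ equal steps $P_0,\dots,P_{2t}$. Summing second differences of $R$ gives $J(P,Q)=\sum_{k=1}^{2t-1}(t-|k-t|)\,J(P_{k-1},P_{k+1})$. The weights add up to $t^2$.

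**Theorem 3 (Duality).** *For every kernel $K$ and every $\delta>0$,*

$$
2\,\omega_K(\delta)=\max_{a,b\in\mathcal A}\ \min_{q\in\Delta(\mathcal A),\,h\in\mathbb R^Z}\Big\{\max_z(\ell_q-\ell_a-h)(z)+\max_z(\ell_q-\ell_b+h)(z)+\delta\|h\|_{\mathcal H_K}\Big\}. \tag{3}
$$

The two maxima measure the violation of the sandwich $\ell_q-\ell_a\le h\le\ell_b-\ell_q$. Their sum may be negative, in which case the spare room pays for the norm of $h$.

*Proof.* By the definition of $J$,

$$
2J(P,Q)=\max_{a,b}\min_q\big[\langle\ell_q-\ell_a,P\rangle+\langle\ell_q-\ell_b,Q\rangle\big].
$$

Fix $a,b$. The pairs with $\|P-Q\|_K\le\delta$ form a compact convex set. The minimax theorem therefore moves $\min_q$ outside the maximum over $(P,Q)$.

Now fix $q$ and write $K=\Phi^\top\Phi$. The constraint $|\Phi(P-Q)|\le\delta$ is strictly feasible at $P=Q$. By Lagrange duality, the constrained maximum equals

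$$
\min_u\ \max_{P,Q\in\Delta(Z)}\big[\langle\ell_q-\ell_a,P\rangle+\langle\ell_q-\ell_b,Q\rangle-\langle\Phi^\top u,P-Q\rangle+\delta|u|\big],
$$

and the minimum is attained. Put $h=\Phi^\top u$. The maxima over $P$ and $Q$ separate, and the least $|u|$ that produces a given $h$ is $\|h\|_{\mathcal H_K}$. ∎

**Theorem 4 (One round).** *For every loss $\ell:\mathcal A\times Z\to\mathbb R$, every $n\ge1$ and every $\varepsilon\in(0,1]$,*

$$
c\,\omega(\delta_n)\ \le\ \mathfrak R(n,\varepsilon)\ \le\ C\min\Big\{\log N\cdot\omega(\delta_n),\ \ \log\log N\cdot\omega\big(\delta_n\sqrt{\log N}\big)\Big\}.
$$

*The upper bound holds with one bit per user.*

### 3.1 Minimax risk: lower bound

Every protocol induces kernels that control what it can distinguish. We state this for any number of rounds. The proof, in Appendix A.1, is a form of the contraction argument of [7].

**Proposition 5.** *Consider an $r$-round $\varepsilon$-LDP protocol with $n$ users, and let $q_P$ be the law of its output under $P$. There are kernels $K_j(v_1,\dots,v_{j-1})$ and distributions $q(v_1,\dots,v_r)\in\Delta(\mathcal A)$ such that, for all $P,v_1,\dots,v_r\in\Delta(Z)$,*

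$$
\mathrm{KL}\big(q(v_1,\dots,v_r)\,\|\,q_P\big)\le Cn\varepsilon^2\sum_{j=1}^r\|P-v_j\|^2_{K_j(v_1,\dots,v_{j-1})}.
$$

*Proof of the lower bound in Theorem 4.* Take $r=1$. Setting $P=v_1$ shows that $q(v_1)=q_{v_1}$. By Pinsker's inequality, $\|P-Q\|_{K_1}\le c\delta_n$ implies $\mathrm{TV}(q_P,q_Q)\le1/2$. For such a pair,

$$
\mathcal E_P(q_P)+\mathcal E_Q(q_Q)\ge\sum_a\min\{q_P(a),q_Q(a)\}\big[\mathcal E_P(a)+\mathcal E_Q(a)\big]\ge J(P,Q).
$$

Hence $\mathfrak R(n,\varepsilon)\ge\omega(c\delta_n)/2$, and (2) completes the proof. ∎

### 3.2 Minimax risk: upper bound

The modulus provides a compromise between two distributions. A protocol needs one compromise for all distributions that fit its data. The next lemma bridges this gap.

**Lemma 6.** *Let $V\subseteq\Delta(Z)$ be convex, with $J(P,Q)\le w$ for all $P,Q\in V$. Then some $q\in\Delta(\mathcal A)$ satisfies*

$$\sup_{P\in V}\mathcal E_P(q)\le Cw\log\log N .$$

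Stability theorems for approximately convex functions [11, 15] would lose the logarithm of a dimension, which here is $\log N$. The proof in Appendix A.2 obtains $\log\log N$ by an importance-weighted version of Maurey's sampling argument.

*Proof of the upper bound in Theorem 4.* Fix $K$ and $\delta>0$, and put $w=\omega_K(\delta)$. Let $(q_{ab},h_{ab})$ attain the minimum in (3). Let $\bar h_{ab}$ be $h_{ab}$ scaled to unit RKHS norm, with $\bar h_{ab}=0$ if $h_{ab}=0$. Define the seminorm $\|v\|_\circ=\max_{a,b}|\langle\bar h_{ab},v\rangle|$. Then

$$
\|P-Q\|_\circ\le\delta\quad\Longrightarrow\quad J(P,Q)\le w. \tag{4}
$$

Indeed, let $a$ be optimal for $P$ and $b$ for $Q$. With $q=q_{ab}$ and $h=h_{ab}$, (3) gives

$$
2J(P,Q)\le\langle\ell_q-\ell_a-h,P\rangle+\langle\ell_q-\ell_b+h,Q\rangle+\langle h,P-Q\rangle\le2w .
$$

The protocol has three steps.

1. Each user runs the $K$-randomizer. Let $u_{ab}$ represent $\bar h_{ab}$ as in Lemma 1. The server computes
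$$\hat h_{ab}=\frac{\sqrt{\pi/2}}{\kappa n}\sum_{i=1}^ny_i\langle g_i,u_{ab}\rangle .$$
2. The server finds $\hat P\in\Delta(Z)$ minimizing $\max_{a,b}|\langle\bar h_{ab},\hat P\rangle-\hat h_{ab}|$.
3. Let $V=\{P'\in\Delta(Z):\|P'-\hat P\|_\circ\le\delta/2\}$. The server finds $\hat q$ minimizing $\max_{P'\in V}\mathcal E_{P'}(\hat q)$ and outputs $\hat a\sim\hat q$.

By Lemma 1, $\hat h_{ab}$ is unbiased for $\langle\bar h_{ab},P\rangle$. It is an average of $n$ independent variables of sub-Gaussian norm at most $C/\varepsilon$. The largest of the $N^2$ absolute errors, $\Xi$, therefore satisfies

$$\mathbb E\,\Xi^2\le C\delta_n^2\log N .$$

By the choice of $\hat P$, we also have $\|P-\hat P\|_\circ\le2\Xi$. By (4) and Lemma 6, $\mathcal E_{P'}(\hat q)\le\gamma:=Cw\log\log N$ for all $P'\in V$.

The true $P$ may lie outside $V$, so we extrapolate. Let $t=\max\{1,\lceil4\Xi/\delta\rceil\}$, and set

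$$P_k=\hat P+\tfrac kt(P-\hat P),\qquad x_k=\mathcal E_{P_k}(\hat q)\qquad(0\le k\le t).$$

Consecutive points are within $\delta/2$ in $\|\cdot\|_\circ$. Thus $x_0\ge0$ and $x_1\le\gamma$. By (4),

$$x_{k+1}-2x_k+x_{k-1}=2J(P_{k-1},P_{k+1})\le2w .$$

Summing twice gives $\mathcal E_P(\hat q)=x_t\le t\gamma+t^2w$. Put $\eta=1+\delta_n^2\delta^{-2}\log N$. Then $\mathbb E t^2\le C\eta$, and so

$$
\mathbb E\,\mathcal E_P(\hat a)\le C\big(\sqrt\eta\,\log\log N+\eta\big)\,\omega_K(\delta).
$$

Take the infimum over $K$, with $\delta=\delta_n$ or $\delta=\delta_n\sqrt{\log N}$. ∎

### 3.3 Computing the modulus and the protocol

Fix $\alpha,\delta>0$. We seek a kernel $K$ and, for each pair $(a,b)$, vectors $\lambda\in\mathbb R_+^{\mathcal A}$ and $h\in\mathbb R^Z$ such that

$$
\begin{pmatrix}K&h\\h^\top&1\end{pmatrix}\succeq0
$$

and, for all $z,z'\in Z$,

$$
\sum_{a'}\lambda_{a'}\big[(\ell_{a'}-\ell_a)(z)+(\ell_{a'}-\ell_b)(z')-2\alpha\big]+\delta\le h(z)-h(z').
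$$

This is a semidefinite feasibility problem of size polynomial in $N$ and $|Z|$.

Suppose it is feasible. Taking $z=z'$ shows that $\lambda\ne0$. Dividing $(\lambda,h)$ by $\|\lambda\|_1$ gives a point of (3) with value at most $2\alpha$, so $\omega(\delta)\le\alpha$.

Conversely, suppose $\omega(\delta)<\alpha$. Choose $K$ with $\omega_K(\delta)<\alpha$, and divide each minimizer $(q,h)$ in (3) by a number slightly larger than $\|h\|_{\mathcal H_K}$. The result is feasible.

Bisection on $\alpha$ therefore finds $\omega(\delta)$. Any feasible solution can be used in the protocol, with $\alpha$ in place of $w$. Step 2 is a linear program. Step 3 becomes one after dualizing the $N$ programs $\max_{P'\in V}\langle\ell_q-\ell_b,P'\rangle$. These programs are polynomial in the size of the loss table, which for a discretized continuous problem is usually exponential in the dimension.

### 3.4 Two examples

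**Classification.** Let $\bar\omega_K(\delta)$ be the maximum of $\langle\ell_b-\ell_a,P-Q\rangle$ over all $a,b$ and all pairs with $\|P-Q\|_K\le\delta$. This is the modulus for estimating all risk differences. Its infimum over $K$ is a penalized form of the approximate $\gamma_2$ norm used in [8]. A fair coin between the two optimal actions gives $\omega_K\le\bar\omega_K/4$ for every loss.

For the zero-one loss with any number of labels, we also have $\bar\omega_K\le12\,\omega_K$. To prove this, take a minimizer $(q,h)$ in (3) and let $2e$ be the sum of the two maxima. Put

$$u=\tfrac12(\ell_b-\ell_a),\qquad D=\tfrac12(\ell_a+\ell_b)-\ell_q .$$

The two maximized functions are $u-h-D$ and $h-u-D$, so $D\ge-e$. For each input $x$, the values $D(x,y)$ sum to zero over the labels $y$. They can be negative only at $y\in\{a(x),b(x)\}$. Hence $e\ge0$ and $D\le2e$, and $u-h$ has oscillation at most $6e$. Therefore

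$$\langle u,P-Q\rangle\le6e+\delta\|h\|_{\mathcal H_K}\le6\,\omega_K(\delta).$$

For proper learning, this extends the equivalence of learning and estimation in [8] to multiclass problems, with no dependence on the number of labels.

**The factor $\log N$.** Let $Z=\{\pm d^{-1/2}\}^d$ and $\ell(a,z)=|a-z|^2$. Let $\mathcal A$ be a smallest $d^{-1/2}$-net of the unit ball, so that $\log N\asymp d\log d$. The linear kernel gives $\omega(\delta)\le\delta^2/4+1/d$.

Take $n\varepsilon^2=c_0d$ with $c_0$ a small constant, and let $P$ be the point mass at a uniformly random $z$. By Proposition 5, the output carries at most $Cc_0d$ nats about $z$. Fano's inequality gives $\mathfrak R\ge c$ for large $d$, whereas $\omega(\delta_n)=O(1/d)$. The ratio is at least of order $\log N/\log\log N$.

## 4 Two rounds and restricted models

A *task* consists of a finite action set $\mathcal A$, finitely many convex sets $\mathcal P_b\subseteq\Delta(Z)$ indexed by $b\in\mathcal B$, and costs $c_b(P,a)\in[0,1]$ that are concave in $P\in\mathcal P_b$. Costs extend linearly to randomized actions. The union of the sets $\mathcal P_b$ need not be convex. Two examples are the following.

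- **Risk minimization at accuracy $\alpha$.** Take $\mathcal B=\mathcal A$. Let $\mathcal P_b$ be the distributions for which $b$ is optimal, and let $c_b(P,a)=\min\{1,\langle\ell_a-\ell_b,P\rangle/\alpha\}$.
- **Realizable PAC learning.** Let $\mathcal B$ be the concept class and $\mathcal A$ the set of all classifiers. Let $\mathcal P_b$ be the distributions labelled by $b$, and let $c_b(P,a)=\min\{1,\mathrm{err}_P(a)/\alpha\}$.

Let $\mathsf L_r(n,\varepsilon)$ be the infimum, over $r$-round $\varepsilon$-LDP protocols, of the worst-case expected cost.

We compare this with a *query game* of tolerance $\delta$. In move $j$ the learner names a kernel $K_j$, which may depend on earlier answers. An adversary returns any $v_j\in\Delta(Z)$ with $\|P-v_j\|_{K_j}\le\delta$. After $r$ moves the learner outputs a randomized action. Let $\mathsf Q_r(\delta)$ be the infimum of the worst-case expected cost in this game.

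**Theorem 7.** *For every task and every $\beta\in(0,1)$, the following hold.*

1. *For all $r\ge1$, $\ \mathsf Q_r(c\beta\delta_n/\sqrt r)\le\mathsf L_r(n,\varepsilon)+\beta$.*
2. *If $\delta^2\ge C\beta^{-1}\delta_n^2\log(2|\mathcal B|)$, then $\mathsf L_1(n,\varepsilon)\le\mathsf Q_1(\delta)+\beta$.*
3. *If $n\ge2$ and $\delta^2\ge C\beta^{-3}\delta_n^2\log(2|\mathcal B|)\log N$, then $\mathsf L_2(n,\varepsilon)\le\mathsf Q_2(\delta)+\beta$.*

*In parts 2 and 3, each user sends at most one bit in total.*

Part 1 follows at once from Proposition 5 and Pinsker's inequality. Parts 2 and 3 cannot be proved by answering the queries, because the private error in norm grows with the dimension of the feature space. Instead we show that the posterior mean is a valid answer for a suitable conditional average of $P$. Concavity allows this average to stand in for $P$.

For the $K$-randomizer, call $O=(s,y)$ the *observation*. It takes finitely many values. Its law $\mathsf M_KP$ is linear in $P$.

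**Lemma 8.** *Let $P$ be a random distribution with finitely many possible values. Let $\mathcal F_t$ be generated by observations $O_1,\dots,O_t$. Suppose that, given $P$ and $\mathcal F_{t-1}$, the observation $O_t$ has law $\mathsf M_{K_t}P$, where $K_t$ is $\mathcal F_{t-1}$-measurable. Then every finitely valued random variable $W$ on the same probability space satisfies*

$$
\sum_t\mathbb E\,\big\|\mathbb E[P\mid\mathcal F_{t-1},W]-\mathbb E[P\mid\mathcal F_{t-1}]\big\|_{K_t}^2\le\frac{C\,\mathrm{Ent}(W)}{\varepsilon^2},
$$

*where $\mathrm{Ent}$ is Shannon entropy.*

The variable $W$ may depend on all the observations, and this is what permits a second round. Lemma 8 and the rest of Theorem 7 are proved in Appendix B.

For risk minimization, the game again reduces to pairs of distributions. Define

$$
\omega^{(2)}(\delta)=\inf_{K_1}\ \sup_{v\in\Delta(Z)}\ \inf_{K_2}\ \max\big\{J(P,Q):\ \|P-v\|_{K_1},\ \|Q-v\|_{K_1},\ \|P-Q\|_{K_2}\le\delta\big\}.
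$$

Let $\alpha_2(n,\varepsilon)$ be the infimum of those $\alpha$ for which some two-round protocol has $\Pr(\mathcal E_P(\hat a)\le\alpha)\ge3/4$ for all $P$.

**Corollary 9 (Two rounds).** *For every loss and every $n\ge2$,*

$$
\omega^{(2)}(c\delta_n)\le\alpha_2(n,\varepsilon)\le C\log\log N\cdot\omega^{(2)}(C\delta_n\log N).
$$

*Proof.* Given a protocol of accuracy $\alpha$, take $K_1$ and $K_2(v)$ from Proposition 5. Let $P,Q$ be admissible for $v$ at tolerance $c\delta_n$. Then $q(v,P)$ is within $1/8$ in total variation of both $q_P$ and $q_Q$. It puts mass at least $5/8$ on the $\alpha$-optimal actions for each of $P$ and $Q$. Some action is therefore $\alpha$-optimal for both, and $J(P,Q)\le\alpha$.

For the upper bound, let $\delta=C\delta_n\log N$ and $w>\omega^{(2)}(\delta)$. Play kernels that witness this inequality in the query game of tolerance $\delta/2$. The distributions consistent with both answers form a convex set on which $J\le w$. Lemma 6 gives an output with expected excess risk at most $\gamma=Cw\log\log N$. Its cost at accuracy $8\gamma$ is at most $1/8$. Theorem 7 with $\beta=1/8$ yields a protocol of cost below $1/3$; taking instead $\beta=1/16$ yields one of cost at most $1/4$. The cost bounds the probability that the excess risk exceeds $8\gamma$. ∎

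## 5 Non-interactive $\ell_p$ regression

Fix $d\ge2$, $p\ge2$ and $\mu\in\{0,1\}$. Let $\theta$ range over the unit ball of $\mathbb R^d$, and let $z=(x,y)\in\mathbb S^{d-1}\times[-1,1]$. Consider the loss

$$
\ell(\theta,z)=|x\cdot\theta-y|^p+\mu|\theta|^2 .
$$

Here and in Appendix C, constants may depend on $d$ and $p$.

**Theorem 10.** *For $n\varepsilon^2\ge C$,*

$$
c\,(n\varepsilon^2)^{-\nu}\le\mathfrak R(n,\varepsilon)\le C\,(n\varepsilon^2)^{-\nu}\log^4(n\varepsilon^2),
$$

*where $\nu$ is given by the following table.*

| | $p$ an even integer | all other $p>2$ |
|---|---|---|
| $\mu=0$ | $1/2$ | $\min\{1/2,\ p/(d-1)\}$ |
| $\mu=1$ | $1$ | $\min\{1,\ 2(p-1)/(d-1)\}$ |

The proof is in Appendix C. The upper bound uses the approximation side of (3), and the lower bound uses Definition 2.

The exponent is discontinuous in $p$. For example, when $d=21$ and $\mu=0$, it is $1/2$ at $p=4$ and close to $1/5$ at nearby values of $p$. Even exponents are similarly exceptional for subspace sketches [16].

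The ridge term does not involve the data, so it does not help to estimate risk differences. Their uniform estimation error is at least of the order given in the first row, for either value of $\mu$. The faster rates in the second row come from the room in the sandwich.

## 6 Conclusion

For every finite loss table, one approximation problem determines the non-interactive locally private minimax risk within a factor $O(\log N)$. Its solution also supplies a protocol. A game with Hilbert-valued queries gives the corresponding description for two rounds and for unions of convex models.

We do not know whether the query game remains accurate for three or more rounds. Our second-round argument averages out information obtained after the first round, and a third query could depend on that information. The regime $\varepsilon\gg1$ and efficient protocols for succinctly described losses are also left open.

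# Appendix

## A Proofs in Section 3

### A.1 Proof of Proposition 5

Fix $z_0\in Z$, a user $i$, a round $j$ and a possible history $H=H_{j-1}$. Let $w(z)$ be the likelihood of this user's earlier messages at $z$, divided by their likelihood at $z_0$. Let $w_y(z)$ be the same ratio with a new message $y$ included. Put $m(y)=Q_{ij}(y\mid z_0,H)$. By privacy, messages with $m(y)=0$ never occur, and $w,w_y$ take values in $[e^{-\varepsilon},e^\varepsilon]$.

The likelihood of the history factors over users. Given $H$, the new messages are therefore independent. Under $P$, user $i$ sends $y$ with probability $m(y)f_P(y)$, where

$$f_P(y)=\frac{\langle w_y,P\rangle}{\langle w,P\rangle}\ge e^{-2}.$$

The functions $g=(w-1)/(2\varepsilon)$ and $g_y=(w_y-1)/(2\varepsilon)$ are bounded by one. For $v\in\Delta(Z)$, the vector $P-v$ has total mass zero, so

$$
|f_P(y)-f_v(y)|\le C\varepsilon\big(|\langle g_y,P-v\rangle|+|\langle g,P-v\rangle|\big).
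$$

Bounding KL by $\chi^2$ gives

$$
\mathrm{KL}(mf_v\,\|\,mf_P)\le C\varepsilon^2\|P-v\|^2_{K_{i,H}},\qquad K_{i,H}=\tfrac12gg^\top+\tfrac12\sum_ym(y)\,g_yg_y^\top. \tag{5}
$$

Define a hybrid history as follows. Draw $H_0$ as in the protocol. In round $j$, draw the messages independently from the laws $mf_{v_j}$. The hybrid law of $H_{j-1}$ depends only on $v_1,\dots,v_{j-1}$. Let $K_j(v_1,\dots,v_{j-1})$ be the expectation of $\frac1n\sum_iK_{i,H_{j-1}}$ under this law. Let $q(v_1,\dots,v_r)$ be the law of the hybrid output. The chain rule for KL, (5) and data processing prove the claim. ∎

### A.2 Proof of Lemma 6

Apply the minimax theorem to the closed convex hull of the vectors $\mathcal E_P(\cdot)\in\mathbb R^N$, $P\in V$. It then suffices to bound

$$G=\min_a\mathbb E_{P\sim\pi}\,\mathcal E_P(a)$$

for every finitely supported distribution $\pi$ on $V$. We may assume $G>0$. Let $\bar P$ be the mean of $\pi$, and let $a_0$ be optimal for $\bar P$. Put

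$$\xi_b(P)=\langle\ell_{a_0}-\ell_b,P\rangle,\qquad f(P)=\max_b\xi_b(P)=\mathcal E_P(a_0).$$

Then $f\ge0$, $f(\bar P)=0$ and $\mathbb E_\pi f=G$.

**Step 1: unequal weights.** For $P,Q\in V$, consider the function

$$\lambda\mapsto\lambda f(P)+(1-\lambda)f(Q)-f(\lambda P+(1-\lambda)Q).$$

It is concave on $[0,1]$, vanishes at both endpoints, and equals $J(P,Q)$ at $1/2$. Its maximum is at most twice its midpoint value. Thus

$$
\lambda f(P)+(1-\lambda)f(Q)\le f(\lambda P+(1-\lambda)Q)+2w. \tag{6}
$$

**Step 2: one competitor.** We claim that $\mathbb E_\pi\xi_b^+\le2w$ for every $b$. The event $E=\{\xi_b>0\}$ has probability less than one, since $\xi_b(\bar P)\le0$. If it has probability zero, there is nothing to prove. Otherwise, apply (6) to the conditional means $P_E$ and $P_{E^c}$:

$$
\mathbb E_\pi\xi_b^+=\pi(E)\,\xi_b(P_E)\le\pi(E)f(P_E)\le f(\bar P)+2w=2w .
$$

**Step 3: sampling.** Let $\rho(P)=2G/(f(P)+G)$. Then $\pi'=\pi/\rho$ is a probability distribution, and

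$$
\mathbb E_{\pi'}\rho=1,\qquad\mathbb E_{\pi'}[\rho f]=G,\qquad0\le\rho\,\xi_b^+\le2G,\qquad\mathbb E_{\pi'}[\rho\,\xi_b^+]\le2w .
$$

Draw $P_1,\dots,P_m$ independently from $\pi'$, where $m=2^k$, and give $P_i$ the weight $\rho_i=\rho(P_i)$. Merge the points in pairs along a binary tree, applying (6) at each merge. This gives

$$
\sum_i\rho_if(P_i)\le\max_b\sum_i\rho_i\,\xi_b(P_i)+2kw\sum_i\rho_i. \tag{7}
$$

Since $e^x\le1+2x$ on $[0,1]$, each $b$ satisfies

$$\mathbb E\exp\Big(\frac1{2G}\sum_i\rho_i\,\xi_b^+(P_i)\Big)\le e^{2mw/G}.$$

By Jensen's inequality, the maximum in (7) has expectation at most $2G\log N+4mw$. Taking expectations in (7) yields

$$mG\le2G\log N+4mw+2kmw .$$

Choose the least $k$ with $m\ge4\log N$. Then $G\le(8+4k)w\le Cw\log\log N$. ∎

## B Proofs in Section 4

### B.1 Proof of Lemma 8

Write $M_t=\mathbb E[P\mid\mathcal F_{t-1}]$ and $M_t^W=\mathbb E[P\mid\mathcal F_{t-1},W]$. Let $\nu_t$ be the law of $O_t$ given $(\mathcal F_{t-1},W)$. The law of $O_t$ given $\mathcal F_{t-1}$ alone is $\mathsf M_{K_t}M_t$, so

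$$
\mathbb E\,\mathrm{KL}(\nu_t\,\|\,\mathsf M_{K_t}M_t)=I(W;O_t\mid\mathcal F_{t-1}).
$$

Next, average over $P$ given $(\mathcal F_{t-1},W)$. Joint convexity of KL gives

$$
\mathbb E\,\mathrm{KL}(\nu_t\,\|\,\mathsf M_{K_t}M_t^W)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(O_t\mid\mathcal F_{t-1},W,P)\,\|\,\mathsf M_{K_t}P\big)=I(W;O_t\mid\mathcal F_{t-1},P).
$$

By the chain rule, each of these two bounds sums over $t$ to at most $\mathrm{Ent}(W)$.

The Hellinger distance $D(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$ satisfies $\mathrm{TV}^2\le D^2\le\mathrm{KL}$. The triangle inequality therefore gives

$$\sum_t\mathbb E\,D^2(\mathsf M_{K_t}M_t^W,\mathsf M_{K_t}M_t)\le4\,\mathrm{Ent}(W).$$

Finally, the law of $s$ is the same under $\mathsf M_KP'$ and $\mathsf M_KP''$. Conditioning on $s$ and using Lemma 1,

$$
D^2(\mathsf M_KP',\mathsf M_KP'')\ge\frac{\kappa^2}4\,\mathbb E\langle s,P'-P''\rangle^2\ge\frac{\kappa^2}{2\pi}\|P'-P''\|_K^2 .
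$$

Together with $\kappa\ge\varepsilon/3$, these inequalities prove the lemma. ∎

### B.2 Proof of Theorem 7, parts 2 and 3

**Reduction to a prior.** Consider protocols in which each user receives a function $s\in\{\pm1\}^Z$ and replies once, with a bit of mean $\kappa s(z)$. There are finitely many deterministic $r$-round server strategies of this form. Every randomized strategy is a mixture of them. By the minimax theorem, it suffices to give a protocol of small average cost for each finitely supported prior on pairs $(B,P)$ with $P\in\mathcal P_B$.

Fix such a prior, and fix a query strategy of worst-case cost at most $\rho$. Put $M_t=\mathbb E[P\mid\mathcal F_{t-1}]$.

**Part 2.** Let the strategy be $(K,q(\cdot))$. All users run the $K$-randomizer. The server draws $t$ uniformly from $\{1,\dots,n\}$ and samples its output from $q(M_t)$.

The distribution $A_t=\mathbb E[P\mid\mathcal F_{t-1},B]$ lies in $\mathcal P_B$. If $\|A_t-M_t\|_K\le\delta$, then $M_t$ is a valid answer for $A_t$. By concavity, Markov's inequality and Lemma 8 with $W=B$,

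$$
\mathbb E\,c_B(P,q(M_t))\le\mathbb E\,c_B(A_t,q(M_t))\le\rho+\frac{C\log|\mathcal B|}{n\varepsilon^2\delta^2}\le\rho+\beta .
$$

**Part 3.** Let the strategy be $(K_1,K_2(\cdot),q(\cdot,\cdot))$, and let $T=\lfloor n/2\rfloor$. In the first round, $T$ users run the $K_1$-randomizer. In the second round, $T$ new users run the randomizer of

$$\bar K=\frac1T\sum_{t=1}^TK_2(M_t).$$

Draw $\tau$ uniformly from $\{T+1,\dots,2T\}$, independently of everything else. Let $\mathcal G$ be generated by $\tau$ and $O_1,\dots,O_{\tau-1}$. Define

$$\bar P=\mathbb E[P\mid\mathcal G],\qquad P^b=\mathbb E[P\mid\mathcal G,B=b]\in\mathcal P_b,$$

for those $b$ of positive conditional probability. Lemma 8 with $W=B$ gives

$$
\mathbb E\|P^B-\bar P\|^2_{\bar K}\le\frac{C\log|\mathcal B|}{T\varepsilon^2}. \tag{8}
$$

The server outputs an action minimizing $\mathbb E[c_B(P^B,a)\mid\mathcal G]$. By concavity, its average cost is at most

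$$U=\mathbb E\min_a\mathbb E[c_B(P^B,a)\mid\mathcal G].$$

To bound $U$, draw $(B_i,P_i)_{i\le m}$ independently from the law of $(B,P)$ given $\mathcal G$. Put $W=(B_1,\dots,B_m)$. Hoeffding's lemma and the maximal inequality over $N$ actions give

$$
U\le\mathbb E\min_a\frac1m\sum_ic_{B_i}(P^{B_i},a)+\sqrt{\frac{\log N}{2m}}. \tag{9}
$$

For $t\le T$, define

$$
A_{i,t}=\mathbb E[P^{B_i}\mid\mathcal F_{t-1},W]\in\mathcal P_{B_i},\qquad V_t=\mathbb E[\bar P\mid\mathcal F_{t-1},W].
$$

We show that $(M_t,V_t)$ is usually a valid pair of answers for $A_{i,t}$.

*The first answer.* We have $\mathcal F_{t-1}\subseteq\mathcal G$ and $\mathbb E[P_i\mid\mathcal G,W]=P^{B_i}$. Hence $A_{i,t}=\mathbb E[P_i\mid\mathcal F_{t-1},W]$. Moreover, $(P_i,O_1,\dots,O_T)$ has the same law as $(P,O_1,\dots,O_T)$. Lemma 8 therefore applies to $P_i$ and $W$, and gives

$$
\frac1T\sum_{t\le T}\mathbb E\|A_{i,t}-M_t\|_{K_1}^2\le\frac{Cm\log|\mathcal B|}{T\varepsilon^2}. \tag{10}
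$$

*The second answer.* The kernel $K_2(M_t)$ is $\mathcal F_{t-1}$-measurable. Conditional Jensen and the definition of $\bar K$ give

$$
\frac1T\sum_{t\le T}\mathbb E\|A_{i,t}-V_t\|^2_{K_2(M_t)}\le\frac1T\sum_{t\le T}\mathbb E\|P^{B_i}-\bar P\|^2_{K_2(M_t)}=\mathbb E\|P^B-\bar P\|^2_{\bar K}. \tag{11}
$$

Let $q_t=q(M_t,V_t)$. It is measurable with respect to $(\mathcal F_{t-1},W)$ and does not depend on $i$. Bound the minimum in (9) by the value at $q_t$, and use concavity:

$$
\mathbb E\min_a\frac1m\sum_ic_{B_i}(P^{B_i},a)\le\frac1{mT}\sum_{i,t}\mathbb E\,c_{B_i}(A_{i,t},q_t).
$$

A cost on the right is at most $\rho$ when both answers are valid, and at most one otherwise. Markov's inequality with (8), (10) and (11) yields

$$
U\le\rho+\frac{Cm\log|\mathcal B|}{T\varepsilon^2\delta^2}+\sqrt{\frac{\log N}{2m}} .
$$

With $m=\lceil2\beta^{-2}\log N\rceil$, the assumption on $\delta$ gives $U\le\rho+\beta$. In both parts, letting $\rho$ decrease to the value of the game completes the proof. ∎

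## C Proofs in Section 5

Write $\delta=\delta_n$, which we may assume to be small. Replace the data space and the unit ball by $\delta^3$-nets, with $\log N\le C\log(1/\delta)$. The loss is Lipschitz in both arguments. Rounding data and actions therefore changes $\mathfrak R$ and each value of $J$ by $O(\delta^3)$. This is negligible compared with the claimed rates, which are at least $\delta^2$. By Theorem 4, it suffices to show that

$$
c\,\delta^{2\nu}\le\omega(\delta)\le C\,\delta^{2\nu}\log^3(1/\delta). \tag{12}
$$

### C.1 Upper bound in Theorem 10

Let $\chi$ be a smooth even function that equals one on $[-2,2]$ and vanishes outside $[-4,4]$. The function $g(t)=|t|^p(\chi(t)-\chi(2t))$ is smooth and compactly supported, and

$$|t|^p=\sum_{j\ge0}2^{-jp}g(2^jt)\qquad(|t|\le2).$$

Put $F_{j,z}(\theta)=\chi(|\theta|)\,g(2^j(x\cdot\theta-y))$. Introduce the Hilbert norms

$$\|F\|_j^2=\sum_{|\beta|\le d+1}2^{-2j|\beta|}\|\partial^\beta F\|^2_{L^2(\mathbb R^d)} .$$

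Since $|x|=1$, the support of $F_{j,z}$ has volume $O(2^{-j})$. Its derivatives of order $l\le d+1$ are $O(2^{jl})$. Hence $\|F_{j,z}\|_j\le C2^{-j/2}$. The rescaled Sobolev embedding gives

$$
|F(\theta)|+2^{-j}|\nabla F(\theta)|\le C2^{jd/2}\|F\|_j. \tag{13}
$$

Let $\tau=\delta^{2/(d-1)}$ and $k=\lceil\log_2(1/\tau)\rceil$. Let $K$ be the Gram kernel of the features

$$\phi(z)=c\,(k+1)^{-1/2}\big(2^{j/2}F_{j,z}\big)_{0\le j\le k},$$

with $c$ small enough that $\|\phi(z)\|\le1$. For actions $a,b$, define

$$
u(z)=\tfrac12\big(|x\cdot b-y|^p-|x\cdot a-y|^p\big),\qquad h(z)=\tfrac12\sum_{j\le k}2^{-jp}\big(F_{j,z}(b)-F_{j,z}(a)\big).
$$

For $l\in\{0,1\}$, the series for $|t|^p$ and (13) give

$$
\|u-h\|_\infty\le C|a-b|^l\tau^{p-l},\qquad \|h\|_{\mathcal H_K}\le C|a-b|^l\sqrt{k+1}\,\sum_{j\le k}2^{j((d-1)/2-p+l)} .
$$

Since $\delta\tau^{-(d-1)/2}=1$, it follows that

$$
2\|u-h\|_\infty+\delta\|h\|_{\mathcal H_K}\le|a-b|^le_l,\qquad e_l=C(k+1)^{3/2}\big(\delta+\tau^{p-l}\big). \tag{14}
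$$

If $p$ is an even integer, use instead the suitably normalized coefficients of the polynomial $\theta\mapsto(x\cdot\theta-y)^p$ as features, and take $h=u$. Then (14) holds with $e_l=C\delta$.

Let $q$ be the net point nearest to $(a+b)/2$. By convexity,

$$\ell_q\le\tfrac12(\ell_a+\ell_b)-\tfrac\mu4|a-b|^2+C\delta^3 .$$

The functions $\frac12(\ell_b-\ell_a)$ and $u$ differ by a constant, which cancels between the two maxima in (3). Theorem 3 therefore gives

$$
2\,\omega(\delta)\le\max_{a,b}\Big[\min\{e_0,\ |a-b|e_1\}-\tfrac\mu2|a-b|^2\Big]+C\delta^3 .
$$

The right side is at most $e_0+C\delta^3$ when $\mu=0$, and at most $e_1^2/2+C\delta^3$ when $\mu=1$. This proves the upper bound in (12). ∎

### C.2 Lower bound in Theorem 10

We compute $J$ for the continuous problem and then round the distributions to the net. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors.

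**Step 1: the dimension-free terms.** Let $P^\pm$ put mass $1-\delta/2$ on $(\mathbf e_1,0)$ and mass $\delta/2$ on $(\mathbf e_2,\pm1)$. Then $\|P^+-P^-\|_K\le\delta$ for every $K$. The risk under $(P^++P^-)/2$ is minimized at $\theta=0$.

If $\mu=0$, this minimum is $\delta/2$ while $R(P^\pm)=0$, so $J=\delta/2$. If $\mu=1$, the risk under $P^+$ has a gradient of norm $p\delta/2$ at zero and a bounded Hessian, so $J\ge c\delta^2$. This settles the case of even $p$.

**Step 2: a family with hidden location.** Assume that $p$ is not an even integer. As in [4], we use moment matching. The function $\psi(t)=\operatorname{sign}(t)|t|^{p-1}$ is not a polynomial on $[-1,1]$. Subtract its $L^2[-1,1]$ projection onto polynomials of degree at most $d$, and normalize. We obtain an odd bounded function $\lambda$, extended by zero, with

$$
\int|\lambda|=1,\qquad\int\psi\lambda>0,\qquad\int t^l\lambda(t)\,dt=0\quad(0\le l\le d).
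$$

Let $0<\tau\le1/2$ and $0<|u|\le r_0$, where $r_0\le1/2$ is a small constant. Define $P_u^\pm$ as the equal mixture of two distributions.

- In the first, $x$ is uniform on the sphere and $y=x\cdot u+\tau t$. Given $x$, the variable $t$ has density $|\lambda(t)|\pm x_1\lambda(t)$.
- The second is the point mass at $x=u/|u|$, $\ y=|u|+(4\mu|u|/p)^{1/(p-1)}$.

For small $r_0$, all labels lie in $[-1,1]$. At $\theta=u$, the point mass contributes $-2\mu u$ to the gradient of the risk, which cancels the ridge term. The total gradient under $P_u^\pm$ is therefore

$$\mp\frac p{2d}\Big(\int\psi\lambda\Big)\tau^{p-1}\mathbf e_1 .$$

In particular, $u$ minimizes the risk under the midpoint distribution.

On the ball $|\theta-u|\le\tau$, both Hessians have norm at most $C(\tau^{p-2}+\mu)$. A descent step of length $c\tau^{p-1}/(\tau^{p-2}+\mu)\le\tau$ stays in this ball. It shows that

$$
J(P_u^+,P_u^-)\ge\frac{c\,\tau^{2p-2}}{\tau^{p-2}+\mu}. \tag{15}
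$$

**Step 3: no kernel separates all these pairs.** Let $s$ be a measurable function on $Z$ bounded by one, extended by zero for $|y|>1$. Let $\sigma$ be the uniform distribution on the sphere. For $u\in\mathbb R^d$, put

$$S(u)=\iint x_1\,s(x,\,x\cdot u+\tau t)\,\lambda(t)\,dt\,d\sigma(x).$$

Then $S(u)=\langle s,P_u^+-P_u^-\rangle$ for $0<|u|\le r_0$. We claim that

$$
\|S\|^2_{L^2(\mathbb R^d)}\le C\tau^{d-1}. \tag{16}
$$

Take $\zeta\in C_c^\infty(\mathbb R^d)$. Let $\zeta_x(y)$ be its integral over the hyperplane $\{u:x\cdot u=y\}$, and let $\lambda_\tau(t)=\tau^{-1}\lambda(t/\tau)$. By Fubini's theorem,

$$\int S\zeta=\iint x_1\,s(x,y)\,(\zeta_x*\lambda_\tau)(y)\,dy\,d\sigma(x).$$

The Fourier transform of $\zeta_x$ is $\xi\mapsto\hat\zeta(\xi x)$. The vanishing moments of $\lambda$ give $|\hat\lambda(\xi)|\le\min\{1,|\xi|^{d+1}\}\le|\xi|^{(d-1)/2}$. By Cauchy–Schwarz, Plancherel's theorem and polar coordinates,

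$$
\Big|\int S\zeta\Big|^2\le C\iint|\hat\zeta(\xi x)|^2\,|\tau\xi|^{d-1}\,d\xi\,d\sigma(x)\le C\tau^{d-1}\|\zeta\|_2^2 .
$$

This proves (16).

Now let $K$ be any kernel on the data net. Apply (16) to the random sign function of Lemma 1, composed with the rounding map. For $u$ uniform in the ball of radius $r_0$, the rounded distributions satisfy

$$\mathbb E_u\|P_u^+-P_u^-\|_K^2\le C\tau^{d-1}.$$

Choose $\tau=c\,\delta^{2/(d-1)}$ with $c$ small. Then some $u$ has $\|P_u^+-P_u^-\|_K\le\delta$. By (15), up to the rounding error $C\delta^3$,

$$
\omega(\delta)\ge c\,\delta^{2p/(d-1)}\quad\text{if }\mu=0,\qquad \omega(\delta)\ge c\,\delta^{4(p-1)/(d-1)}\quad\text{if }\mu=1 .
$$

Taking the larger of this bound and the bound of Step 1 gives the lower bound in (12). ∎
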